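\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[toc,page]{appendix}

\title{Update Cost of the Type Size Code for Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sn}{\mathcal{S}(n)}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\maketitle

\begin{abstract}
The Type Size code groups the unlabeled graphs on $n$ nodes by their number of edges and lists the groups by size. The order within a group is left free. We ask whether it can be chosen so that adding or deleting an edge changes few bits of the codeword. For Erd\H{o}s--R\'enyi graphs with a fixed edge probability $0<p<1$, we show that the least expected number of changed bits is $\Theta(\log^2 n)$. A single order, independent of $p$, attains this. No one-to-one code for unlabeled graphs with $\OO(n^2)$-bit codewords improves on it by more than a constant factor. For the worst graph and edge, a suitable random order changes $\OO(n\log^3 n)$ bits in expectation, a suitable fixed order changes $\OO(n^{3/2}\log n)$ bits, and every code of polynomial length needs $\Omega(n/\log n)$. The orders are shown to exist; no efficient algorithm is claimed.
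\end{abstract}

\section{Introduction}
Stored graphs change over time, often one edge at a time. If a graph is kept as an adjacency matrix, such an update rewrites one bit. Compression can destroy this locality, which matters when writing is expensive or when copies of a file are synchronized by sending differences.

We consider compression of the \emph{structure} of a graph, that is, of its isomorphism class. Discarding the labels of $n$ nodes saves about $\log n!$ bits, and codes that exploit this include \cite{naor,choi,kunze}. Iri \cite{iri} adapted the universal Type Size (TS) code of Kosut and Sankar \cite{kosut} to structures. Structures with equally many edges form a type class, and smaller classes receive earlier binary strings. For an Erd\H{o}s--R\'enyi source, the length bound given in \cite{iri} at overflow probability $\epsilon$ is
\begin{equation}\label{eq:length}
\binom n2H(p)+\sigma(p)\sqrt{\binom n2}\,Q^{-1}(\epsilon)-\log n!+\OO(1),
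\end{equation}
where $H(p)$ and $\sigma^2(p)$ are the entropy and varentropy of one edge indicator and $Q$ is the Gaussian tail function.

The bound (\ref{eq:length}) does not depend on how the structures are ordered inside a type class. We ask what this freedom can buy: \emph{if one edge changes, how many bits of the codeword have to change?}

For sequences, this question is studied under the names of smooth compression \cite{montanari} and local update \cite{vatedka}. A memoryless sequence can be compressed, with small error probability and at any fixed rate above its entropy, so that an update changes a bounded number of bits on average. Bijections of small stretch between subsets of the hypercube are studied in \cite{bcs,bs}. These constructions use the names of the coordinates, which a structure does not have. One may restore names by a canonical labeling, but canonical labelings can be unstable under small changes \cite{dong}, and exchanging just two names typically alters $\Theta(n)$ entries of the adjacency matrix.

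On the converse side, Khot and Naor \cite{khot} used influence inequalities to limit embeddings of quotients of the hypercube. Their approach applies here because each bit of a codeword is a graph property. Friedgut and Kalai \cite{fk} conjectured that monotone graph properties have threshold width $\OO(1/\log^2n)$. After near-optimal influence bounds in \cite{bk,kklms}, the conjecture was recently proved in \cite{openai}. Single properties with total influence of order $\log^2n$, such as containing a large clique, have long been known. A code needs much more: about $n^2$ such properties that jointly determine the structure and waste no bits. We are not aware of earlier work on the existence of such a system.

We show that the TS code itself can be made into one. For every fixed $0<p<1$, the least expected number of bits changed by toggling a random pair of nodes is
\begin{equation}\label{eq:answer}
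\Theta(\log^2n).
\end{equation}
The achievability part of (\ref{eq:answer}) is our main contribution. It uses exactly the codewords of the TS code in every class, does not need to know $p$, and holds with high probability for all $\binom n2$ possible updates at once. The converse combines the influence bound with an entropy estimate, and it holds even if the codewords may be longer by a constant factor. We also treat arbitrary structures:
\begin{itemize}
\item If the order may be chosen at random, the least expected cost of the worst update is $n^{1+o(1)}$.
\item There is a fixed order in which every update of every structure costs $\OO(n^{3/2}\log n)$ bits.
\end{itemize}

Section \ref{sec:prelim} defines the update cost. Section \ref{sec:ts} recalls the TS code and develops the hash functions from which our orders are built. The results are stated in Section \ref{sec:main} and proved in Sections \ref{sec:proofER} and \ref{sec:proofWorst}. Section \ref{sec:concl} lists open problems.

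\section{Preliminaries}\label{sec:prelim}
Logarithms are to base $2$ unless written $\ln$, $H(\cdot)$ is the binary entropy function, $\VV$ denotes variance, and $m=\binom n2$. Throughout, $n$ is sufficiently large. Let $\Sn$ be the set of structures of simple graphs on $n$ nodes. For a labeled graph $G$, write $[G]$ for its structure, $G_{xy}$ for its adjacency indicators (with $G_{xx}=0$), and $G^e$ for the graph obtained by toggling the pair $e$. The structures $[G]$ and $[G^e]$ are \emph{neighbors}.

The edit distance $D(S,S')$ is the least number of pairs on which a labeling of $S$ and a labeling of $S'$ differ. It is a metric on $\Sn$. At most $\binom mt$ structures lie at distance $t$ from a given one, and a ball of radius $r$ contains at most $(m+1)^r$ structures.

We identify a binary string $w$ with the integer whose binary expansion is $1w$, so that $\emptyset,0,1,00,\dots$ become $1,2,3,4,\dots$. A \emph{code} is then an injective map $\phi:\Sn\to\{1,2,\dots\}$. In particular, the codeword depends on the structure only. Let $\phi_i(S)$ be the digit of $\phi(S)$ of weight $2^{i-1}$, and let
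\begin{equation*}
d_\phi(S,S')=\big|\{i\ge1:\phi_i(S)\ne\phi_i(S')\}\big|.
\end{equation*}
This is the number of bits rewritten when the codeword is stored at the right end of a zeroed register, behind a marker bit. For codewords of equal length it is their Hamming distance. The \emph{width} of $\phi$ is the largest number of digits of any $\phi(S)$.

For an Erd\H{o}s--R\'enyi graph $G$ with edge probability $p$, the \emph{average} and \emph{worst-case update costs} are
\begin{equation*}
U_n(\phi,p)=\frac1m\sum_e\EE\,d_\phi\big([G],[G^e]\big),\qquad
U_n^*(\phi)=\max_{S,S'\text{ neighbors}}d_\phi(S,S').
\end{equation*}
A \emph{random code} is a code drawn from some distribution and known to both encoder and decoder. For a random code, $U^*_n(\phi)$ is the maximum over neighbors of $\EE\,d_\phi(S,S')$.

\section{Type Size Code}\label{sec:ts}
\subsection{Type Classes and Their Sizes}
Let $T_j$ be the class of structures with $j$ edges and let $N_j=|T_j|$. List the classes in nondecreasing order of size, breaking ties in any fixed way. Give them consecutive intervals $I_j$ of positive integers in this order, starting from $1$, with $|I_j|=N_j$. A \emph{TS code} is a code that maps each $T_j$ onto $I_j$. Its width is at most $m+1$.

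A TS code satisfies $\phi(S)\le(m+1)N_j$ on $T_j$. If $|j-j'|=1$, then $N_{j'}\le mN_j$, since every member of $T_{j'}$ is a neighbor of a member of $T_j$. Hence, for neighbors $S\in T_j$ and $S'\in T_{j'}$,
\begin{equation}\label{eq:digits}
\phi(S)\text{ and }\phi(S')\text{ have at most }\log\min(N_j,N_{j'})+4\log n\text{ digits.}
\end{equation}
Let $\Lambda_j=\binom mj/n!$.

\begin{Theorem}\label{thm:wright}\cite{wright}
If $j=j(n)$ satisfies $\frac2n\min(j,m-j)-\ln n\to\infty$, then $N_j=(1+o(1))\Lambda_j$.
\end{Theorem}

In particular, $N_j\le2\Lambda_j$ for all $j$ in $\mathcal J=\{j:\min(j,m-j)\ge m/\log n\}$.

\subsection{Hashing a Distribution}
We attach a probability distribution to each structure and hash that distribution to a bit. The hash is the one-bit form of min-wise hashing, or correlated sampling \cite{broder,kt,charikar}.

For a distribution $\mu$ on a finite set $\mathcal Z$, let $A_\mu=\{(z,t)\in\mathcal Z\times[0,1]:t\le\mu(z)\}$, a region of area $1$. The \emph{overlap} $\omega(\mu,\nu)=\sum_z\min(\mu(z),\nu(z))$ is the area of $A_\mu\cap A_\nu$. It is at least the probability of equal outcomes under any coupling of $\mu$ and $\nu$. Draw an infinite sequence of independent uniform points of $\mathcal Z\times[0,1]$, each carrying an independent fair bit. The \emph{hash} $h(\mu)$ is the bit of the first point that falls in $A_\mu$.

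\begin{Lemma}\label{lem:hash}
For all $\mu$ and $\nu$,
\begin{equation*}
\PP\big(h(\mu)\ne h(\nu)\big)\le1-\omega(\mu,\nu),\qquad
\PP\big(h(\mu)=h(\nu)\big)\le\frac{1+\omega(\mu,\nu)}2 .
\end{equation*}
\end{Lemma}
\begin{proof}
The same point is selected for $\mu$ and $\nu$ exactly when the first point in $A_\mu\cup A_\nu$ lies in $A_\mu\cap A_\nu$. This has probability $\omega/(2-\omega)$. Otherwise the two bits are independent. So they differ with probability $(1-\omega)/(2-\omega)$, which lies between $(1-\omega)/2$ and $1-\omega$.
\end{proof}

Below, $h_1,\dots,h_m$ denote independent copies of $h$.

\subsection{Probing a Structure}
The \emph{pattern} of a tuple $\mathbf v=(v_1,\dots,v_k)$ of distinct nodes of $G$ is the matrix $(G_{v_av_b})_{a,b}$. The \emph{address} of a node $x$ is the vector $(G_{xv_1},\dots,G_{xv_k})$. We call $\mathbf v$ an \emph{anchor} if no other tuple of distinct nodes has the same pattern and the $n$ nodes have distinct addresses. Identifying nodes by such addresses goes back to Babai, Erd\H{o}s and Selkow \cite{bes}. A graph with an anchor is asymmetric, since an automorphism must fix the anchor and hence preserve addresses.

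For $0\le j\le m$, put
\begin{equation*}
\theta_j=\max\Big\{\frac{\min(j,m-j)}m,\ \frac1{\log n}\Big\},\qquad\kappa_j=\frac{256\ln n}{\theta_j}.
\end{equation*}
A \emph{probe} of a graph $G$ with $j$ edges is the following experiment. Draw $u$ uniformly from $[0,1]$ and set $k=\lceil\kappa_j+u\rceil$. Independently draw a uniform tuple $\mathbf v$ of $k$ distinct nodes and $k$ uniform ordered pairs $(x_a,y_a)$ of distinct nodes. Output the pattern of $\mathbf v$ and, for each $a$, the addresses of $x_a$ and $y_a$ and the bit $G_{x_ay_a}$. The output contains no labels, so its distribution $\mu_S$ depends only on $S=[G]$.

\begin{Lemma}\label{lem:near}
If $S\in T_j$ and $S'$ is a neighbor of $S$, then $1-\omega(\mu_S,\mu_{S'})\le4\kappa_j^2/m$.
\end{Lemma}
\begin{proof}
Let $S=[G]$ and $S'=[G^e]\in T_{j'}$. Probe both graphs with the same $u$. The two values of $k$ differ with probability at most $|\kappa_j-\kappa_{j'}|\le\kappa_j/(m\theta_{j'})=o(\kappa_j^2/m)$. If they agree, use the same nodes as well. The probe reads $\binom k2+2k^2+k\le3k^2$ entries, each of which is $e$ with probability at most $1/m$. The outputs agree unless $e$ is read, and $k\le\kappa_j+2$.
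\end{proof}

Call a structure \emph{good} if the tuple $\mathbf v$ drawn by its probe is an anchor with probability at least $1-n^{-16}$.

\begin{Lemma}\label{lem:anchor}
Uniformly for $j\in\mathcal J$, all but a fraction $\OO(n^{-44})$ of the labeled graphs with $j$ edges have a good structure.
\end{Lemma}
\begin{proof}
See Appendix \ref{app:anchor}.
\end{proof}

The next lemma shows that the probes of good structures separate exponentially fast in the edit distance.

\begin{Lemma}\label{lem:far}
If $S,S'\in T_j$ are good, then $\omega(\mu_S,\mu_{S'})\le2n^{-16}+\ee^{-\kappa_jD(S,S')/m}$.
\end{Lemma}
\begin{proof}
Let $S=[G]$ and $S'=[G']$. Outputs whose pattern is not that of an anchor of $G$ have $\mu_S$-mass at most $n^{-16}$, and likewise for $G'$ and $\mu_{S'}$. Together they contribute at most $2n^{-16}$ to the overlap. The remaining outputs contribute at most the $\mu_S$-mass of those among them that are possible for $G'$.

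So condition the probe of $G$ on an anchor $\mathbf v$ whose pattern is that of an anchor $\mathbf v'$ of $G'$. A probe of $G'$ can produce this pattern only by drawing $\mathbf v'$. Addresses are distinct in each graph, so some permutation $\pi$ sends each node of $G$ to the node of $G'$ with the same address, whenever there is one. The output is possible for $G'$ only if $G_{x_ay_a}=G'_{\pi(x_a)\pi(y_a)}$ for all $a\le k$. At least $D(S,S')$ of the $m$ pairs violate this equality. The conditional probability is therefore at most $(1-D(S,S')/m)^k$, and $k\ge\kappa_j$.
\end{proof}

\section{Main Results}\label{sec:main}
The first theorem determines the order of the update cost for the Erd\H{o}s--R\'enyi source.

\begin{Theorem}\label{thm:ER}
\leavevmode
\begin{enumerate}
\item[(a)] There are an absolute constant $C$ and, for each $n$, a TS code $\phi$ not depending on $p$, with the following property. For every fixed $0<p<1$, with probability $1-\OO(n^{-3})$,
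\begin{equation*}
\max_e\,d_\phi\big([G],[G^e]\big)\le\frac{C\log^2n}{\min(p,1-p)^2}.
\end{equation*}
Consequently $U_n(\phi,p)=\OO(\log^2n)$.
\item[(b)] For every fixed $0<p<1$ there is $c_p>0$ such that, for large $n$, every code $\phi$ of width at most $W$ satisfies
\begin{equation*}
U_n(\phi,p)\ge\frac{c_p\log^2n}{\log(2+W/m)}.
\end{equation*}
\end{enumerate}
\end{Theorem}

Thus the optimum is $\Theta(\log^2n)$, both among TS codes and among all codes of width $\OO(n^2)$. A bounded average cost, which the adjacency matrix of a labeled graph achieves with $m$ bits, requires width $n^{\Omega(\log n)}$ for structures. The second theorem makes no assumption on the source.

\begin{Theorem}\label{thm:worst}
\leavevmode
\begin{enumerate}
\item[(a)] There is a random TS code with $U^*_n(\phi)=\OO(n\log^3n)$.
\item[(b)] There is a deterministic TS code with $U^*_n(\phi)=\OO(n^{3/2}\log n)$.
\item[(c)] There is an absolute constant $c>0$ such that, for large $n$, every deterministic or random code whose width is always at most $W$ has $U^*_n(\phi)\ge cn/\log W$.
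\end{enumerate}
\end{Theorem}

\section{Proof of Theorem \ref{thm:ER}}\label{sec:proofER}
\subsection{Achievability}
We arrange that, for almost every graph, all but $\OO(\log n)$ digits of the codeword are the hashes $h_i(\mu_S)$. For this, the hashes must spread a type class almost evenly.

Fix $j\in\mathcal J$, write $\theta=\theta_j$ and $\kappa=\kappa_j$, and let
\begin{equation*}
L=L_j=\lfloor\log\Lambda_j-14\log n\rfloor,\qquad F(S)=\big(h_1(\mu_S),\dots,h_L(\mu_S)\big).
\end{equation*}
Since $\binom mj\ge2^{mH(\theta)}/(m+1)$ and $H(\theta)\ge2\theta\ge2/\log n$, we have
\begin{equation}\label{eq:L}
\theta m\le0.9\,mH(\theta)\le L\le m.
\end{equation}
Let $M$ be the number of good structures in $T_j$ and let $\bar c=M2^{-L}$. Each good structure has $n!$ labelings, so Lemma \ref{lem:anchor} gives $M=(1-\OO(n^{-44}))\Lambda_j$ and $\bar c\ge n^{14}/2$. All estimates below are uniform in $j\in\mathcal J$.

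\medskip\noindent\textbf{Collisions.}
For good $S,S'\in T_j$ at edit distance $t$, Lemmas \ref{lem:hash} and \ref{lem:far} give
\begin{equation*}
\PP\big(F(S)=F(S')\big)\le(1+2n^{-16})^m\beta_t^L=\big(1+\OO(n^{-14})\big)\beta_t^L,\qquad\beta_t=\frac{1+\ee^{-\kappa t/m}}2.
\end{equation*}
Fix $S$ and consider three ranges of $t$. For the first two,
\begin{align}
\sum_{1\le t\le m/\kappa}\binom mt\beta_t^L&\le\sum_{t\ge1}m^t\ee^{-0.3\kappa\theta t}\le\sum_{t\ge1}n^{-74t}=o(1),\label{eq:range1}\\
\sum_{m/\kappa<t\le\theta m/16}\binom mt\beta_t^L&\le2^{mH(\theta/16)-L/2}\le2^{-mH(\theta)/5}=o(1).\label{eq:range2}
\end{align}
Here (\ref{eq:range1}) follows from (\ref{eq:L}) and the bound $(1+\ee^{-y})/2\le\ee^{-0.3y}$ for $0\le y\le1$. In (\ref{eq:range2}) we used $\beta_t\le(1+\ee^{-1})/2\le2^{-1/2}$, then (\ref{eq:L}) and
\begin{equation*}
H(\theta/16)\le\frac\theta{16}\log\frac{16\ee}\theta\le\Big(\frac1{16}+\frac{\log(16\ee)}{32}\Big)H(\theta)\le\frac{H(\theta)}4 .
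\end{equation*}
In the third range, $t>\theta m/16$, we have $\ee^{-\kappa t/m}\le n^{-16}$ and so $\beta_t^L\le(1+\OO(n^{-14}))2^{-L}$. Adding the term $S'=S$, we obtain
\begin{equation}\label{eq:collision}
\sum_{S'\in T_j\text{ good}}\PP\big(F(S)=F(S')\big)\le2+\big(1+\OO(n^{-14})\big)\bar c=\big(1+\OO(n^{-14})\big)\bar c.
\end{equation}

\medskip\noindent\textbf{The order within the class.}
For $y\in\{0,1\}^L$, let $c_y$ be the number of good $S\in T_j$ with $F(S)=y$. Then
\begin{equation}\label{eq:even}
\EE\sum_y|c_y-\bar c|\le\Big(2^L\Big(\EE\sum_yc_y^2-M\bar c\Big)\Big)^{1/2}=\OO(n^{-7})M,
\end{equation}
where the inequality is Cauchy--Schwarz and the last step follows by summing (\ref{eq:collision}) over $S$.

The interval $I_j$ has at least $M$ elements. So, for every $y$, it contains at least $\lfloor\bar c\rfloor$ integers whose digits $1,\dots,L$ form $y$. Assign distinct such integers to $\min(c_y,\lfloor\bar c\rfloor)$ of the good structures with $F(S)=y$, and call these structures \emph{placed}. Complete the assignment arbitrarily to a bijection $T_j\to I_j$. For $j\notin\mathcal J$, use any bijection. This defines a TS code $\phi$.

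At most $\sum_y|c_y-\bar c|+2^L$ good structures of $T_j$ are not placed, and $2^L\le2n^{-14}M$. By (\ref{eq:even}) and Lemma \ref{lem:anchor}, the expected fraction of labeled graphs with $j$ edges whose structure is not placed is $\OO(n^{-7})$.

\medskip\noindent\textbf{The cost of an update.}
Let $S\in T_j$ and let $S'$ be a neighbor. By Lemmas \ref{lem:hash} and \ref{lem:near}, the number of $i\le m$ with $h_i(\mu_S)\ne h_i(\mu_{S'})$ is binomial with mean at most $4\kappa_j^2$. By the Chernoff bound, it exceeds $24\kappa_j^2$ with probability at most $2^{-24\kappa_j^2}\le n^{-9}$.

Call a graph with $j$ edges \emph{exceptional} if $j\notin\mathcal J$, if its structure is not placed, or if this number exceeds $24\kappa_j^2$ for some neighbor. For each $j\in\mathcal J$, the expected fraction of exceptional graphs is $\OO(n^{-7})$. Summing over $j$, we can fix $h_1,\dots,h_m$ so that this fraction is $\OO(n^{-5})$ for all $j\in\mathcal J$. This choice does not involve $p$.

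Now fix $p$, put $p_0=\min(p,1-p)$, and let $j$ be the number of edges of $G$. By Hoeffding's inequality, $\min(j,m-j)\ge p_0m/2$ except with probability $\ee^{-\Omega(m)}$. Given $j$, the graph is uniform, so $G$ is exceptional with probability $\OO(n^{-5})$. Toggling a pair changes the probability of a graph by a factor of at most $1/p_0$, so the same bound holds for each $G^e$. Hence, with probability $1-\OO(n^{-3})$, neither $G$ nor any $G^e$ is exceptional, and $\kappa_j\le512\ln n/p_0$.

On this event, let $G^e$ have $j'$ edges. Both structures are placed, so their codewords differ in at most $24\kappa_j^2$ of the digits up to $\min(L_j,L_{j'})$. By Theorem \ref{thm:wright} and (\ref{eq:digits}), there are at most $18\log n+2$ further digits. This proves the high-probability bound. The complementary event adds only $\OO(mn^{-3})$ to $U_n(\phi,p)$, and (a) follows.

\subsection{Converse}
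For a Boolean function $f$ of an Erd\H{o}s--R\'enyi graph, let $\Inf(f)=\sum_e\PP(f(G)\ne f(G^e))$. The following inequality underlies the proof of the Friedgut--Kalai conjecture in \cite{openai} and is not a contribution of this paper. As we need it without monotonicity, a proof for fixed $p$ is included in Appendix \ref{app:influence}.

\begin{Lemma}\label{lem:influence}
For fixed $0<p<1$ there is $c'_p>0$ such that, for large $n$, every $\{0,1\}$-valued function $f$ that depends only on $[G]$ satisfies $\Inf(f)\ge c'_p\,\VV(f)\log^2n$.
\end{Lemma}

\begin{Lemma}\label{lem:entropy}
If a random structure $S$ has entropy at least $E>0$ and the code $\phi$ has width at most $W$, then
\begin{equation*}
\sum_i\VV\big(\phi_i(S)\big)\ge\frac E{4\log(3W/E)}.
\end{equation*}
\end{Lemma}
\begin{proof}
Let $q_i\le2\VV(\phi_i(S))$ be the probability of the rarer value of $\phi_i(S)$. For $\tau>0$, Gibbs' inequality gives $H(q)\le q\log(1/\tau)+\log(1+\tau)$. Since $\phi$ is injective,
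\begin{equation*}
E\le\sum_{i\le W}H(q_i)\le\log(1/\tau)\sum_iq_i+W\tau\log\ee.
\end{equation*}
Take $\tau=E/(3W)\le1/3$. The last term is then less than $E/2$.
\end{proof}

The entropy of $[G]$ is at least $mH(p)-\log n!\ge mH(p)/2$. Lemmas \ref{lem:influence} and \ref{lem:entropy} now give
\begin{equation*}
U_n(\phi,p)=\frac1m\sum_i\Inf(\phi_i)\ge\frac{c'_pH(p)\log^2n}{8\log\big(6W/(mH(p))\big)},
\end{equation*}
which implies (b).\qed

\section{Proof of Theorem \ref{thm:worst}}\label{sec:proofWorst}
An arbitrary structure may have no anchor, so we use a different probe. For $0<\eta\le1$, label $S$ uniformly at random and erase each of its $m$ edge indicators independently with probability $1-\eta$. Let $\nu^\eta_S$ be the distribution of the resulting word in $\{0,1,*\}^m$. Then
\begin{equation}\label{eq:erasure}
\omega(\nu^\eta_S,\nu^\eta_{S'})\ge1-\eta\ \text{ for neighbors},\qquad
\omega(\nu^\eta_S,\nu^\eta_{S'})\le n!\,(1-\eta)^{D(S,S')}\ \text{ for all }S\neq S'.
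\end{equation}
For the first bound, use the same relabeling and erasures for $G$ and $G^e$. For the second, an output of $S$ is possible for $S'$ only if, for one of the at most $n!$ labelings of $S'$, all disagreements were erased.

We can no longer leave any structure unplaced. The next lemma turns weakly correlated bits into a TS code, with a guarantee for all structures.

\begin{Lemma}\label{lem:halving}
Let $a\ge n$ be an integer. Suppose that a random process generates functions $b_m,b_{m-1},\dots,b_1:\Sn\to\{0,1\}$ in this order. Suppose also that, for every $i$, every $S$ and every history of the process before $b_i$, all but at most $2^{i+a-n}$ structures $S'$ satisfy
\begin{equation}\label{eq:corr}
\EE\big[(-1)^{b_i(S)+b_i(S')}\,\big|\,\text{history}\big]\le2^{-n}.
\end{equation}
Then there is a random TS code $\phi$, defined jointly with the process, such that with probability at least $1-2^{-m}$ all neighbors $S,S'$ satisfy
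\begin{equation*}
d_\phi(S,S')\le\big|\{i:b_i(S)\ne b_i(S')\}\big|+12a.
\end{equation*}
\end{Lemma}
\begin{proof}
See Appendix \ref{app:halving}.
\end{proof}

By Lemma \ref{lem:hash}, the correlation $\EE(-1)^{h(\mu)+h(\nu)}$ of two hashes is at most $\omega(\mu,\nu)$.

\subsection{A Random Order}
Let $r_i=i/\log(m+1)$, $\eta_i=\min(1,2n\ln n/r_i)$ and $b_i(S)=h_i(\nu_S^{\eta_i})$. At most $2^i$ structures lie within distance $r_i$ of $S$. For every other $S'$, the overlap in (\ref{eq:erasure}) is at most $n^{-n}$. So Lemma \ref{lem:halving} applies with $a=n$. By Lemma \ref{lem:hash} and (\ref{eq:erasure}), any two neighbors satisfy
\begin{equation*}
\EE\,d_\phi(S,S')\le\sum_{i=1}^m\eta_i+12n+(m+1)2^{-m}=\OO(n\log^3n).
\end{equation*}
This proves (a).

\subsection{A Deterministic Order}
There are $2^{\Theta(n^2)}$ pairs of neighbors, too many for a direct union bound. We show that the pairs that are separated too often form small clusters, in the manner of Beck's shattering argument \cite{beck}. We then stop separating them. Let
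\begin{equation*}
r=\lceil n^{3/2}\rceil,\qquad\eta=\frac{4n\ln n}r,\qquad s=\lceil17r\log n\rceil,
\end{equation*}
and write $A_S$ for the region of $\nu^\eta_S$. By (\ref{eq:erasure}), $A_S\cap A_{S'}$ has area at most $n^{-3n}$ whenever $D(S,S')>r$.

An \emph{update} is a pair $\{S,S'\}$ of neighbors. It is \emph{cut} at step $i$ if $h_i$ selects different points in $A_S$ and $A_{S'}$. It is \emph{heavy} if it is cut at $s$ or more of the $m$ steps. The \emph{clusters} of a set of structures are its connected components when members at distance at most $2r$ are joined. A cluster is \emph{small} if it can be covered by $n$ balls of radius $r+2$.

\begin{Lemma}\label{lem:shatter}
With probability $1-o(1)$, the set $B$ of all endpoints of heavy updates has only small clusters.
\end{Lemma}
\begin{proof}
Fix updates $\{S_l,S'_l\}$, $l=1,\dots,n$, such that endpoints of different updates are more than $r$ apart. Let $R_l=A_{S_l}\cup A_{S_l'}$, and let $R'_l$ be the part of $R_l$ outside the other $n-1$ such regions. The area of $R_l$ is at least $1$, and that of $R_l\setminus R'_l$ is at most $4n^{1-3n}$.

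At a given step, update $l$ is cut exactly when the first point in $R_l$ lies in $A_{S_l}\triangle A_{S_l'}$, which has area at most $2\eta$. Except with probability $4n^{2-3n}$, the first point in each $R_l$ is also the first point in $R_l'$. The first points in the disjoint regions $R'_l$ are independent and uniform, and each lies in its symmetric difference with probability at most $3\eta$. So the number $Y$ of these updates cut at one step satisfies
\begin{equation*}
\EE\,2^Y\le(1+3\eta)^n+2^n\cdot4n^{2-3n}\le2^{6\eta n}.
\end{equation*}
The steps are independent and $6\eta m\le9r\log n$. By Markov's inequality, all $n$ updates are heavy with probability at most $2^{n(6\eta m-s)}\le2^{-8rn\log n}$.

Suppose that a cluster of $B$ is not small. Choose $S_1$ in it arbitrarily. Given $S_1,\dots,S_l$ with $l<n$, the balls of radius $r+2$ around them do not cover the cluster. By connectivity, some uncovered member $S_{l+1}$ is within $2r$ of a covered one. We obtain $S_1,\dots,S_n$ that are pairwise more than $r+2$ apart, each after the first being within $3r+2$ of an earlier one. Choosing a heavy update at each gives a sequence of the kind considered above. The number of such sequences is at most
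\begin{equation*}
2^m\big(n(m+1)^{3r+2}\big)^{n-1}m^n\le2^{7rn\log n}.
\end{equation*}
A union bound completes the proof.
\end{proof}

We now define $b_i$ for $i=m,m-1,\dots,1$. Let $B_i$ be the set of endpoints of the updates that were cut at $s$ or more of the earlier steps $m,\dots,i+1$. Let $\rho_i=(m-i)\bmod r$. Call $S$ \emph{frozen} at step $i$ if all clusters of $B_i$ are small and $D(S,B_i)\le\rho_i$. Since $\rho_i<r$, a frozen structure is within $\rho_i$ of exactly one cluster. Give each cluster a fresh fair bit, and set
\begin{equation*}
b_i(S)=\begin{cases}\text{the bit of the cluster of $S$}&\text{if $S$ is frozen at step $i$},\\ h_i(\nu^\eta_S)&\text{otherwise.}\end{cases}
\end{equation*}
The frozen structures and their clusters are determined by the history. Hence (\ref{eq:corr}) can fail only if $D(S,S')\le r$ or both are frozen to the same cluster. For a given $S$, this leaves at most $2n(m+1)^{2r+2}$ structures $S'$. So Lemma \ref{lem:halving} applies with $a=\lceil5r\log n\rceil$.

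Fix an outcome in which the conclusions of Lemmas \ref{lem:halving} and \ref{lem:shatter} both hold. Since $B_i\subseteq B$, the clusters of every $B_i$ are small. For neighbors $S,S'$, we count the steps with $b_i(S)\ne b_i(S')$.
\begin{itemize}
\item If both are frozen, their clusters are at distance at most $2\rho_i+1\le2r$ and so coincide. The bits agree.
\item If neither is frozen and the bits differ, the update is cut. After $s$ cuts, both endpoints belong to $B_i$ and remain frozen. This case occurs at most $s$ times.
\item If exactly one is frozen, then $\min\{D(S,B_i),D(S',B_i)\}=\rho_i$. As the process runs, the left side never increases, while the right side strictly increases within each block of $r$ steps. This case occurs at most $m/r+1$ times.
\end{itemize}
Therefore $d_\phi(S,S')\le s+m/r+1+12a=\OO(n^{3/2}\log n)$, which proves (b).

\subsection{Converse}
Khot and Naor \cite{khot} showed that the quotient of the hypercube by the dual of a good code satisfies a strong Poincar\'e inequality. We realize such a quotient inside $\Sn$, using the parity gadgets of Cai, F\"urer and Immerman \cite{cfi}.

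Let $\ell$ be the largest multiple of $6$ with $14\ell\le n$. By Gallager's theorem on $(3,6)$-regular codes \cite{gallager}, there is an absolute constant $\delta>0$ with the following property for large $\ell$. Some $(\ell/2)\times\ell$ matrix $\Gamma$ over $\mathbb F_2$ has three ones in each column, and every nonzero vector in its kernel has weight at least $\delta\ell$.

For $z\in\mathbb F_2^\ell$, build a colored graph on $5\ell$ nodes. Each row $x$ has two nodes $(x,0)$ and $(x,1)$. Each column $l$, with ones in rows $x_1,x_2,x_3$, has four nodes indexed by $(\alpha,\beta)\in\mathbb F_2^2$. The node $(\alpha,\beta)$ is joined to $(x_1,\alpha)$, $(x_2,\beta)$ and $(x_3,\alpha+\beta+z_l)$. Each row and each column has its own color from $\{1,\dots,t\}$, where $t=3\ell/2$.

A color-preserving bijection acts on the row nodes as $(x,\alpha)\mapsto(x,\alpha+u_x)$ for some vector $u$. It extends to an isomorphism from the graph of $z$ to the graph of $z'$ exactly when $z+z'=\Gamma^{\mathsf T}u$.

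To remove the colors, add nodes $w_1,\dots,w_{t+1}$ and join each node of color $c$ to $w_1,\dots,w_c$. Add $n-5\ell-t-1$ further nodes, each joined to all of $w_1,\dots,w_{t+1}$. The nodes $w_c$ are exactly those of degree greater than $13\ell/2$. The number of neighbors among them identifies the further nodes and the color of every original node. So the resulting structures $S_z\in\Sn$ satisfy
\begin{equation*}
S_z=S_{z'}\iff z+z'\text{ lies in the row space of }\Gamma.
\end{equation*}
Moreover, $D(S_z,S_{z+e_l})\le8$ for every unit vector $e_l$.

Let $Z$ be uniform on $\mathbb F_2^\ell$. The entropy of $S_Z$ is $\ell-\operatorname{rank}\Gamma\ge\ell/2$. For a fixed code $\phi$, each function $f(z)=\phi_i(S_z)$ is invariant under translation by the row space. Its Fourier coefficients $\hat f(\xi)$ therefore vanish outside the kernel of $\Gamma$, and
\begin{equation*}
\sum_{l=1}^\ell\PP\big(f(Z)\ne f(Z+e_l)\big)=4\sum_\xi|\xi|\,\hat f(\xi)^2\ge4\delta\ell\,\VV(f).
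\end{equation*}
Summing over $i$ and applying Lemma \ref{lem:entropy}, we get
\begin{equation*}
\frac1\ell\sum_{l=1}^\ell\EE\,d_\phi(S_Z,S_{Z+e_l})\ge\frac{\delta\ell}{2\log(6W/\ell)}.
\end{equation*}
If $\phi$ is random, average this over $\phi$ as well. By the triangle inequality, the left side is then at most $8U^*_n(\phi)$. This proves (c).\qed

\section{Conclusion and Future Work}\label{sec:concl}
The order within the type classes has no effect on the length bound of the TS code, but it governs the cost of an update. For Erd\H{o}s--R\'enyi graphs with fixed $p$, the best order changes $\Theta(\log^2n)$ bits. For arbitrary structures and random orders, the best cost is $n^{1+o(1)}$.

Three questions remain open. First, for deterministic TS codes we have only located the worst-case cost between $\Omega(n/\log n)$ and $\OO(n^{3/2}\log n)$. Second, we count the bits that are rewritten and not the work needed to find them. We do not know whether a code for structures with polylogarithmic average update cost can be computed in polynomial time. Third, Theorem \ref{thm:ER} does not cover sparse graphs, where $p\to0$.

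\begin{appendices}

\section{Proof of Lemma \ref{lem:anchor}}\label{app:anchor}
First let $G$ have independent edges with probability $j/m$, and put $\lambda=1-\theta_j$. Since $j\in\mathcal J$, an edge indicator takes any given value with probability at most $\lambda$. Condition on $k$ and, by symmetry, take $\mathbf v=(1,\dots,k)$. Since $k\ge\kappa_j$,
\begin{equation}\label{eq:lambda}
\lambda^{(k-2)/4}\le\ee^{-\theta_j(k-2)/4}\le2n^{-64}.
\end{equation}
Two given nodes have the same address with probability at most $\lambda^{k-2}$, because at least $k-2$ entries of $\mathbf v$ differ from both of them.

Next, let $(\psi(1),\dots,\psi(k))$ be a tuple of distinct nodes that differs from $\mathbf v$ in $t\ge1$ positions. There are at most $n^{2t}$ such tuples. It has the pattern of $\mathbf v$ only if $G_e=G_{\psi(e)}$ for all pairs $e\subseteq\{1,\dots,k\}$. We have $\psi(e)=e$ only when the two elements of $e$ are both fixed or are exchanged. So the number of pairs with $\psi(e)\ne e$ is at least
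\begin{equation*}
t(k-t)+\binom t2-\frac t2\ge\frac{t(k-2)}2.
\end{equation*}
For these pairs, the arcs $e\to\psi(e)$ form disjoint directed paths and cycles of length at least two. Deleting one arc from each cycle leaves disjoint paths that contain at least half of the arcs. Reveal the indicators along these paths. Each required equality holds with conditional probability at most $\lambda$, so the patterns agree with probability at most $\lambda^{t(k-2)/4}$. By (\ref{eq:lambda}),
\begin{equation*}
\PP(\mathbf v\text{ is not an anchor})\le n^2\lambda^{k-2}+\sum_{t\ge1}\big(2n^{-62}\big)^t=\OO(n^{-62}).
\end{equation*}
The most likely number of edges of $G$ is $j$, so it has probability at least $1/(m+1)$. Conditioning on it gives the bound $\OO(n^{-60})$ for a uniform graph with $j$ edges. Markov's inequality at level $n^{-16}$ proves the lemma.\qed

\section{Proof of Lemma \ref{lem:halving}}\label{app:halving}
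Let $K_j=\max(0,\lfloor\log N_j\rfloor-a)\le m$. If $K_j=0$, use any bijection $T_j\to I_j$. Otherwise, every residue modulo $2^{K_j}$ occurs $q$ or $q+1$ times in $I_j$, for some $q\ge2^a$. We choose the digits $i=K_j,\dots,1$ in this order.

Before step $i$, partition $I_j$ according to the digits $i+1,\dots,K_j$. We maintain a partition of $T_j$ in which each part $T$ is paired with a part $I$ of the same size. Initially $T=T_j$ and $I=I_j$. Each part $I$ consists of $2^i$ residue classes, so $|T|=|I|\ge2^{i+a}$. Digit $i$ splits $I$ into sets $I^0$ and $I^1$ whose sizes differ by at most $2^{i-1}\le2^{-n}|T|$.

Split $T$ into $T^0$ and $T^1$ according to $b_i$. If one of them is larger than its counterpart in $I$, \emph{move} a uniformly random subset of the excess size to the other, using fresh randomness. Then pair $T^0$ with $I^0$ and $T^1$ with $I^1$. After step $1$, map each part bijectively onto its partner. This gives a TS code in which $\phi_i(S)=b_i(S)$ for $S\in T_j$ and $i\le K_j$, unless $S$ was moved at step $i$.

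Fix $S$ and condition on everything before step $i$. This determines the part $T$ that contains $S$. The randomness of the moves is independent of the process, so (\ref{eq:corr}) still applies. The imbalance $\Delta=\sum_{S'\in T}(-1)^{b_i(S')}$ therefore satisfies
\begin{equation*}
\EE\,\Delta^2\le|T|\,2^{i+a-n}+|T|^2\,2^{-n}\le2^{1-n}|T|^2.
\end{equation*}
At most $(|\Delta|+2^{-n}|T|)/2$ structures are moved, and they are drawn from a set of size at least $|T|/4$. So $S$ is moved with conditional probability at most $2(2^{(1-n)/2}+2^{-n})\le4\cdot2^{-n/2}$.

It follows that $S$ is moved at $5n$ or more steps with probability at most $(4m2^{-n/2})^{5n}\le2^{-2m}$. Since $|\Sn|\le2^m$, with probability at least $1-2^{-m}$ no structure is moved that often.

On this event, let $S\in T_j$ and $S'\in T_{j'}$ be neighbors. Among the digits up to $\min(K_j,K_{j'})$, moves account for at most $10n$ disagreements. By (\ref{eq:digits}), there are at most $a+4\log n+1$ further digits. Finally, $10n+a+4\log n+1\le12a$.\qed

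\section{Influence Bound}\label{app:influence}
We prove Lemma \ref{lem:influence} by the method of \cite{openai}, which restricts to the pairs that meet a random block of nodes.

We use the $p$-biased Fourier expansion $f=\sum_X\hat f(X)\chi_X$, where $X$ ranges over sets of pairs \cite[Chapters 8 and 10]{odonnell}. It satisfies $\sum_X|X|\hat f(X)^2=p(1-p)\Inf(f)$. Let $C_0=3/\min(p,1-p)$. Hypercontractivity states that $\|g\|_4\le C_0^{k/2}\|g\|_2$ when $g$ has degree at most $k$. By H\"older's inequality, the part of degree at most $k$ of a $\{0,\pm1\}$-valued function $g$ then satisfies
\begin{equation}\label{eq:level}
\|g^{\le k}\|_2^2\le C_0^k\|g\|_{4/3}^2=C_0^k\,\PP(g\ne0)^{3/2}.
\end{equation}

Let $b=\lfloor\sqrt n\rfloor$ and $k=\lfloor\log n/(12\log C_0)\rfloor$. For a set $V$ of $b$ nodes, let $E_V$ be the set of pairs that meet $V$. Fix the indicators outside $E_V$, and let $g$ be the resulting restriction of $f$. It is invariant under permutations of $V$, and every orbit of these permutations on $E_V$ has size at least $b$. So each term $\Inf_e(g)=\PP(g(G)\ne g(G^e))$ is at most $\Inf(g)/b$. Applying (\ref{eq:level}) to the discrete derivatives of $g$ gives
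\begin{equation*}
w:=\sum_{1\le|X|\le k}\hat g(X)^2\le C_0^k\sum_{e\in E_V}\Inf_e(g)^{3/2}\le C_0^kb^{-1/2}\Inf(g)^{3/2}.
\end{equation*}
Since $w\le1$, we have $w\le w^{2/3}\le C_0^kb^{-1/3}\Inf(g)$. Now average over the indicators outside $E_V$. All pairs have the same influence on $f$, and $|E_V|\le2bm/n$. Therefore
\begin{equation}\label{eq:block}
\sum_{X:\,1\le|X\cap E_V|\le k}\hat f(X)^2\le C_0^kb^{-1/3}\,\frac{2b}n\,\Inf(f).
\end{equation}

A nonempty $X$ with $|X|\le k^2/2$ touches at most $k^2$ nodes, and one of them has degree at most $k$ in $X$. A uniformly random $V$ contains this node and no other node touched by $X$ with probability at least $(b/n)(1-k^2b/n)\ge b/(2n)$. In that case $X$ is counted in (\ref{eq:block}). Averaging (\ref{eq:block}) over $V$, and bounding the weight of the larger sets by $\frac2{k^2}\sum_X|X|\hat f(X)^2$, we obtain
\begin{equation*}
\VV(f)=\sum_{X\ne\emptyset}\hat f(X)^2\le\Big(4C_0^kb^{-1/3}+\frac1{2k^2}\Big)\Inf(f).
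\end{equation*}
Since $C_0^kb^{-1/3}=\OO(n^{-1/12})$ and $k=\Theta(\log n)$, the lemma follows.\qed

\end{appendices}

\end{document}
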